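# Sharp Asymptotics for the Semi-Infinite Relaxation of Smooth Constrained Average Cost Markov Control Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the error made when the infinite linear program (LP) of a constrained average cost Markov control process (MCP) is relaxed to $k$ Fourier or polynomial test functions. The state space is an $n$-dimensional torus or cube, and the action space is compact. The costs and the transition density are twice continuously differentiable in the state, and a reachability condition and Slater's condition hold. For an explicit finite penalty we prove an a priori error bound of order $k^{-2/n}$, which doubles the exponent known for Lipschitz models. No choice of test functions gives a better order uniformly over this class. If the action set is finite, or is a box and the data are analytic, we also find the exact limit of the rescaled error. It is $\pi^2/6$ times a weighted area of the surface on which the gradient of the relative value function jumps. A constrained example illustrates the formula.**

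## I. Introduction

Markov control processes (MCPs) on continuous state spaces can rarely be solved in closed form, so one needs to know how the error of an approximation depends on its size. For long-run average cost problems with side constraints, a natural starting point is the equivalent linear program (LP) over stationary state-action distributions [4]. Testing stationarity against only $k$ functions gives a semi-infinite LP whose value is a lower bound on the optimal cost.

Extending [3], Sutter, Mohajerin Esfahani and Lygeros [1, Theorem 4] proved that a penalized version of this relaxation converges as $k$ and the penalty tend to infinity. They left an explicit error bound open. The closest later result is due to Mohajerin Esfahani, Sutter, Kuhn and Lygeros [2, Section 3], who bound the error by the distance from an optimal dual function to the test space. For Lipschitz data in dimension $n$ this leads to the order $k^{-1/n}$, that is, $1/m$ for polynomials of degree $m$. Smoother data do not improve a bound of this kind: where the optimal action switches, the dual function typically has a kink, and a kink cannot be approximated uniformly to order $o(1/m)$. Upper bounds are also known for finite-state approximations [6], [7] and for moment-sum-of-squares hierarchies in optimal control [8], [9]. We are not aware of a matching lower bound, or of an asymptotic constant, for the relaxation of [1].

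The aim of this paper is to determine the error of that relaxation for smooth models. Compared with [1], we assume more: a torus or a cube as state space, a compact state-independent action set, a transition density, two derivatives in the state, reachability, and Slater's condition. We assume neither ergodicity of all policies nor uniqueness of optimizers. We prove the following.

- An explicit finite penalty is exact, and the error is then at most an explicit constant times $m^{-2}\asymp k^{-2/n}$.
- No family of $k$ test functions has a better worst-case order.
- For finitely many actions, or for analytic data and a box of actions, $m^2$ times the error converges, and we identify the limit.

For instance, in the last case take the Fourier modes of Euclidean norm at most $m$, and suppose that the Lagrange multiplier and the optimal stationary density $p$ are unique. Then the relaxed value $J_m$ and the optimal value $J^\star$ satisfy

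$$\lim_{m\to\infty}m^2\,(J^\star-J_m)=\frac{\pi^2}{6}\int_{\Sigma}p\,\big|[\nabla h]\big|\,\mathrm d\mathcal H^{n-1}.$$

Here $h$ is the relative value function of the Lagrangian problem, $\Sigma$ is the surface on which $\nabla h$ jumps, and $[\nabla h]$ is the jump.

The proof rests on one-sided $L^1$ approximation, whose relevance to LP relaxations is familiar from [5] and from volume computation (see [9]). The extremal function for a single kink on the line belongs to the Beurling–Selberg theory [10] and is found in Littmann [11]. See [12] for algebraic polynomials and [13] for multivariate one-sided bounds on indicator functions. The positive kernel in our a priori bound is classical [14], and the slicing argument is standard for free discontinuity problems [17]. What we add is the sharp constant along arbitrary kink surfaces and its transfer to the constrained control problem, where the approximated function itself depends on the solution of the relaxation.

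Section II fixes notation, and Section III states the assumptions and the infinite LP. Section IV contains the results, Section V an example, and Section VI concluding remarks. The main proof is given in the appendices.

## II. Preliminaries and Notation

Except in Section IV-B, the state space is $X=\mathbb T^n:=\mathbb R^n/2\pi\mathbb Z^n$. Functions and measures on $X$ are identified with their periodic extensions. The action space $A$ is compact and metric, and $\mathbb K:=X\times A$. We are given a transition kernel $Q$, costs $c,d:\mathbb K\to\mathbb R_{\ge0}$ and a constant $\ell$. The control problem is to minimize, over policies and initial distributions, the long-run expected average of $c$, subject to that of $d$ being at most $\ell$.

We write $\langle\mu,f\rangle:=\int f\,\mathrm d\mu$, and use the same notation for densities. For a probability measure $\mu\in\mathcal P(\mathbb K)$, let $\mu^X$ be its state marginal and $\mathsf L\mu:=\mu^X-\mu Q$.

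Fix a compact convex set $B=-B\subset\mathbb R^n$ with nonempty interior. Let $\|\cdot\|_B$ be the norm with unit ball $B$, and $B^\circ$ the polar set, so that $\|v\|_B=\max_{e\in B^\circ}e\cdot v$. Let $V_m$ be the space of real trigonometric polynomials with frequencies in $mB\cap\mathbb Z^n$.

The *spectrum* of $f$ is the support of $\hat f(\xi)=\int f(y)e^{-i\xi\cdot y}\mathrm dy$. For $K\in L^1(\mathbb R^n)$ put $K_{(m)}(y):=m^nK(my)$. If $K$ is real with spectrum in $B$, then convolution with $K_{(m)}$ maps functions and measures on $X$ into $V_m$.

A function $h$ is *$\Lambda$-semiconcave* if $h-\Lambda|x|^2/2$ is concave. Then $\nabla h$ has bounded variation, and we use the following facts.

**(F1)** The singular part of $-D^2h$ is positive semidefinite, and it has rank one by Alberti's theorem [16]. Thus
$$-D^2h=M_h\,\mathrm dx+\nu_h\nu_h^\top\,\omega_h,$$
where $M_h\in L^1$, $|\nu_h|=1$, and $\omega_h\ge0$ is a singular measure.

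**(F2)** At almost every $x$, $h$ has a second-order Taylor expansion with Hessian $-M_h(x)$ (Alexandrov's theorem [15, Section 6.4]).

**(F3)** The measure $\omega_h$ is the sum of a Cantor part and the jump part $\omega_h^{\rm j}=|[\nabla h]|\,\mathcal H^{n-1}|_{\Sigma_h}$. Here $\Sigma_h$ is the rectifiable jump set of $\nabla h$, and $\nu_h$ is its normal. For $e\ne0$, integrating the jump parts of $-\frac{\mathrm d^2}{\mathrm dt^2}h(z+te)$ over $z\in e^\perp$ against $|e|\,\mathrm dz$ gives $(e\cdot\nu_h)^2\omega^{\rm j}_h$. The same holds for the Cantor parts [17, Section 3.9 and Theorem 3.108].

*Definition 1:* For semiconcave $h$ and continuous $p\ge0$, let
$$\mathcal S(h,p):=\frac{\pi^2}{6}\int p\,\|\nu_h\|_B^2\,\mathrm d\omega_h,\qquad \mathcal S^{\rm j}(h,p):=\frac{\pi^2}{6}\int p\,\|\nu_h\|_B^2\,\mathrm d\omega^{\rm j}_h .$$

## III. Infinite LP Characterization

We impose the following conditions on the model.

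*Assumption 2:*

(i) $Q(\mathrm dy|x,a)=r(y|x,a)w(y)\,\mathrm dy$, where $w$ is a continuous probability density. For some $w_0,b>0$, every ball of radius $s\le1$ has $w$-mass at least $w_0s^b$.

(ii) The functions $c,d,r$ and their first and second derivatives in $x$ are jointly continuous.

(iii) There are $T\in\mathbb N$ and $\theta>0$ such that, from every initial state $x$, some policy satisfies $\frac1T\sum_{t=1}^T\mathbb P_x(x_t\in E)\ge\theta\int_Ew$ for all Borel sets $E$.

(iv) There are $\mu^0\in\mathcal P(\mathbb K)$ and $\zeta>0$ with $\mathsf L\mu^0=0$ and $\langle\mu^0,d\rangle\le\ell-\zeta$.

The basic case is a constant $w$; the weight is needed for the cube. Condition (iii) holds with $T=1$ if $r>0$. Unconstrained problems correspond to $d=0$ and $\ell=1$.

By [1, Theorem 3], the optimal cost equals the value $J^\star$ of

$$\mathsf P:\quad\min\big\{\langle\mu,c\rangle\;:\;\mathsf L\mu=0,\ \langle\mu,d\rangle\le\ell,\ \mu\in\mathcal P(\mathbb K)\big\}.$$

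Let $p_\mu$ denote the continuous density of $\mu Q$. If $\mu$ is feasible, $p_\mu$ is also the density of $\mu^X$. By (ii), weak convergence of $\mu$ implies uniform convergence of $p_\mu$.

*Definition 3:* $\mathcal M$ is the compact set of optimizers of $\mathsf P$. The set $\mathcal D$ of *optimal dual pairs* consists of all $(\gamma,h)$ with $\gamma\ge0$, $h$ semiconcave, and
$$h\le G^{\gamma,h}:=c+\gamma(d-\ell)-J^\star+Qh\quad\text{on }\mathbb K.$$

For $(\gamma,h)\in\mathcal D$ and $\mu\in\mathcal M$ we have $0\le\langle\mu,G^{\gamma,h}-h\rangle=\gamma\langle\mu,d-\ell\rangle\le0$. Hence $h=G^{\gamma,h}$ holds $\mu$-almost everywhere. By continuity, $h$ satisfies the optimality equation
$$h(x)=\min_{a\in A}G^{\gamma,h}(x,a)\quad\text{on the open set }\{p_\mu>0\}.\tag{1}$$

## IV. Semi-Infinite LP Approximation

### A. Error bound and exact constant

Let $\psi_1,\dots,\psi_k$ be the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, with one $\xi$ from each nonzero pair $\pm\xi\in mB\cap\mathbb Z^n$. Thus $k\sim\operatorname{vol}(B)\,m^n$. The relaxation of [1], indexed here by the degree $m$, is

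$$\mathsf P^{(m)}(\lambda):\begin{cases}\min\limits_{\mu,\eta}&\langle\mu,c\rangle+\lambda\eta\\ \text{s.t.}&|\langle\mathsf L\mu,\psi_i\rangle|\le\eta\quad\forall i\le k\\ &\langle\mu,d\rangle\le\ell+\eta\\ &\mu\in\mathcal P(\mathbb K),\ \eta\ge0.\end{cases}\tag{2}$$

Its value $J_m(\lambda)$ lies in $[0,J^\star]$.

Let $L$ bound the operator norms of the $x$-Hessians of $c,d,r$. Let $R:=\max\{1,\max_{\xi\in B}|\xi|\}$, and let $\beta_B$ be the first Dirichlet eigenvalue of $-\Delta$ on $B$; for $B=[-1,1]^n$ it is $n\pi^2/4$. Define

$$\bar\gamma:=\frac{\|c\|_\infty}{\zeta},\qquad H:=\frac{T}{\theta}\big(\|c\|_\infty+\bar\gamma\|d\|_\infty\big),\qquad\Lambda:=L(1+\bar\gamma+H),$$
$$\bar q:=(2\pi)^n\max(rw),\qquad U_m:=\frac{2H(2Rm)^b}{w_0},\qquad\lambda_m:=\bar\gamma+2kU_m .$$

*Theorem 4:* Under Assumption 2, $\mathcal D$ is nonempty, and $J_m(\lambda)$ has the same value $J_m$ for all $\lambda\ge\lambda_m$. Moreover:

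1) For every $m\ge1$,
$$0\le J^\star-J_m\le\frac{2\beta_B\,\bar q\,\Lambda}{m^2}.$$

2) With the infima over $(\gamma,h)\in\mathcal D$ and the maxima over $\mu\in\mathcal M$,
$$\inf\max\mathcal S^{\rm j}(h,p_\mu)\le\liminf_{m\to\infty}m^2(J^\star-J_m)\le\limsup_{m\to\infty}m^2(J^\star-J_m)\le\inf\max\mathcal S(h,p_\mu).$$

3) Suppose that $A$ is finite, or that $A$ is a Euclidean box and $c,d,r$ are real analytic in a neighborhood of their domains. Then
$$\lim_{m\to\infty}m^2(J^\star-J_m)=\frac{\pi^2}{6}\min_{(\gamma,h)\in\mathcal D}\ \max_{\mu\in\mathcal M}\int_{\Sigma_h}p_\mu\,\big|[\nabla h]\big|\,\|\nu_h\|_B^2\,\mathrm d\mathcal H^{n-1}.\tag{3}$$

*Proof:* See Appendix I. ∎

The proof uses the dual program. For $u\in V_m$, let $|u|_1$ be the sum of the absolute values of its coefficients on $\psi_1,\dots,\psi_k$. The dual of (2) is

$$\mathsf D^{(m)}(\lambda):\begin{cases}\max\limits_{v,\gamma,u}&v\\ \text{s.t.}&v+u\le c+\gamma(d-\ell)+Qu\quad\text{on }\mathbb K\\ &\gamma+|u|_1\le\lambda,\quad\gamma\ge0,\quad u\in V_m.\end{cases}$$

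Indeed, for given $\mu$ the least admissible $\lambda\eta$ is the maximum of $\gamma\langle\mu,d-\ell\rangle-\langle\mathsf L\mu,u\rangle$ over these $(\gamma,u)$. Modulo constants in $u$, they form a compact convex set. By the minimax theorem, $\mathsf D^{(m)}(\lambda)$ is solvable with value $J_m(\lambda)$; compare [1, Lemma 5].

*Lemma 5:* Under Assumption 2 the following hold.

(a) Every optimizer of $\mathsf D^{(m)}(\lambda)$, normalized by $\max u=0$, satisfies $\gamma\le\bar\gamma$, $\int|u|w\le H$ and $\|u\|_\infty\le U_m$.

(b) $J_m(\lambda)=J_m$ is constant for $\lambda\ge\lambda_m$, and (2) then has an optimizer of the form $(\mu_m,0)$. All weak limit points of $(\mu_m)$ lie in $\mathcal M$, and $J_m\to J^\star$.

(c) Let $(J_m,\gamma_m,u_m)$ be normalized optimizers of $\mathsf D^{(m)}(\lambda_m)$, and put $G_m:=c+\gamma_m(d-\ell)-J_m+Qu_m$. Every subsequence has a further subsequence along which $G_m$ converges uniformly, with two $x$-derivatives, to a function
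$$G=c+\gamma(d-\ell)-J^\star+\int r(y|\cdot)\,\bar u(\mathrm dy),\tag{4}$$
where $\bar u$ is a finite signed measure. The function $h:=\min_aG(\cdot,a)$ is $\Lambda$-semiconcave, $(\gamma,h)\in\mathcal D$, and every $\mu\in\mathcal M$ is concentrated on $\{G=h\}$.

*Proof:* (a) An optimizer has $v\ge0$. Integrating its constraint against $\mu^0$ gives $0\le\|c\|_\infty-\gamma\zeta$. Since $\ell>0$, it follows that $u\le C_0+Qu$ with $C_0:=\|c\|_\infty+\bar\gamma\|d\|_\infty$.

Start at a maximizer of $u$ and use the policy in (iii). Then $0\le tC_0+\mathbb E\,u(x_t)$. Averaging over $t\le T$ and using $u\le0$ gives $\theta\int|u|w\le TC_0$.

By Bernstein's inequality, $|\nabla u|\le Rm\|u\|_\infty$. Hence $|u|\ge\|u\|_\infty/2$ on a ball of radius $1/(2Rm)$, and (i) gives $\|u\|_\infty\le U_m$.

(b) Each coefficient of $u$ is at most $2\|u\|_\infty$ in absolute value. So every optimizer, for any $\lambda$, satisfies $\gamma+|u|_1\le\lambda_m$, which proves constancy.

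Optimizers of (2) have $\eta\le J^\star/\lambda$. A weak limit point as $\lambda\to\infty$ yields $\mu_m$. Trigonometric polynomials are dense in $\mathcal C(X)$, so any weak limit point of $(\mu_m)$ is feasible for $\mathsf P$. Its cost is at most $J^\star$, so it is optimal and $J_m\to J^\star$.

(c) By (a), along a subsequence $\gamma_m\to\gamma$ and $u_mw\,\mathrm dy\to\bar u$ weakly. For $j\le2$, the functions $D_x^jr(\cdot|x,a)$, $(x,a)\in\mathbb K$, form a compact family in the uniform norm. This gives the stated convergence.

Also $D_x^2G_m\preceq\Lambda I$, so $h$ is $\Lambda$-semiconcave. Put $g_m:=\min_aG_m(\cdot,a)$. Then $u_m\le g_m$ and $g_m\to h$ uniformly. Passing to the limit in $Qu_m\le Qg_m$ gives $h\le G\le G^{\gamma,h}$.

Finally, for $\mu\in\mathcal M$,
$$0\le\langle\mu,G_m-g_m\rangle\le\langle\mu,G_m-u_m\rangle\le J^\star-J_m.\tag{5}$$
In the limit, $\langle\mu,G-h\rangle=0$. ∎

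*Remark 6 (Reading the formula):* The integral in (3) depends on $(\gamma,h)$ only through $\gamma$. To see this, let $(\gamma,h),(\gamma,h')\in\mathcal D$, $\mu\in\mathcal M$ and $f:=h-h'$. Then $f=Qf$ holds $\mu$-almost everywhere, and stationarity gives $\iint(f(y)-f(x))^2Q(\mathrm dy|x,a)\,\mathrm d\mu=0$. The transition density is continuous, so $f$ is locally constant on $\{p_\mu>0\}$.

If $\gamma$ and $p_\mu$ are unique, (3) therefore reduces to a single integral, as in Section I. In that case any jump set of positive area in $\{p_\mu>0\}$ makes the order $m^{-2}$ exact, even for analytic data. In the setting of 3), the existence of the limit also justifies extrapolation: $(4J_{2m}-J_m)/3=J^\star+o(m^{-2})$.

### B. Polynomial test functions on a cube

The theorem carries over to the state space used in [2].

*Corollary 7:* Let $X=[-1,1]^n$, and let $Q$ have density $2^{-n}r(y|x,a)$. Suppose that Assumption 2(ii)–(iv) holds with $w=2^{-n}$. In (2), use the nonconstant products of Chebyshev polynomials of total degree at most $m$.

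Then $J_m(\lambda)=J_m$ is constant above a threshold polynomial in $m$, and $0\le J^\star-J_m=O(m^{-2})$. Assertions 2) and 3) of Theorem 4 hold with three changes: the functions $h$ in $\mathcal D$ are also required to be Lipschitz, integrals are over the open cube, and $\|\nu_h\|_B$ is replaced by
$$\sum_{i=1}^n|\nu_{h,i}|\sqrt{1-x_i^2}.$$

*Proof:* Lift the model to $\mathbb T^n$ by $x_i=\cos\vartheta_i$, choosing the signs of the new angles uniformly at each transition. The lift satisfies Assumption 2 with $w(\vartheta)=4^{-n}\prod_i|\sin\vartheta_i|$, $b=2n$, and relative density $r(\cos\vartheta'|\cos\vartheta,a)$.

Let $B$ be the unit $\ell^1$ ball. Averaging over sign changes turns $\cos(\xi\cdot\vartheta)$ into the Chebyshev product $\prod_i\cos(\xi_i\vartheta_i)$, and turns $\sin(\xi\cdot\vartheta)$ into $0$. Hence projection and symmetric lifting of measures preserve cost and feasibility, both in (2) and in $\mathsf P$. All optimal values therefore agree, and Theorem 4 gives the first two claims.

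Every pair in $\mathcal D$ on the cube lifts to a pair in $\mathcal D$ on the torus, which gives the upper bound in 2). The lower bound is proved in Appendix I for a pair from Lemma 5(c), and by (4) this pair is a lift.

It remains to transform the integrals. On each of the $2^n$ sheets, with $W:=\operatorname{diag}(-\sin\vartheta_i)$, the singular Hessian is the pullback of $(W\nu_h)(W\nu_h)^\top\omega_h/|\det W|$, and the stationary density is $2^{-n}p_\mu|\det W|$. This produces the weight $\|W\nu_h\|_{\ell^1}^2$. Assertion 3) follows from 2) as in Appendix I. ∎

### C. Optimality of the rate

No other test functions improve the order $k^{-2/n}$ uniformly.

*Proposition 8:* Let $\psi_1,\dots,\psi_k\in\mathcal C(\mathbb T^n)$ be arbitrary. There is a model with at most $k+1$ actions that satisfies Assumption 2 with constant $w$, with $T=\theta=\zeta=L=\bar q=1$ and $\|c\|_\infty\le2n$, and for which the error of (2) is at least $(2k+2)^{-2/n}$ for every $\lambda$.

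*Proof:* By Carathéodory's theorem, some probability measure $\sigma$ on a set $A\subset\mathbb T^n$ of at most $k+1$ points gives each $\psi_i$ the same integral as the uniform distribution. Let $Q(\cdot|x,a)$ be uniform, $d=0$, $\ell=1$ and $c(x,a)=\sum_i(1-\cos(x_i-a_i))$. The measure $\sum_a\sigma(\{a\})\delta_{(a,a)}$ is feasible with $\eta=0$ and has zero cost.

On the other hand, $J^\star$ is the mean of $\min_ac(\cdot,a)$. The cubes of half-width $s=\pi(2k+2)^{-1/n}$ centered in $A$ cover at most half of the torus. Outside them, $c\ge1-\cos s\ge2s^2/\pi^2$. ∎

*Remark 9 (Role of smoothness):* Take $n=1$, $B=[-1,1]$, one action, uniform $Q$, no constraint, and $c=\sum_{j\ge1}\varepsilon_j(1+\cos2^jx)$ with summable $\varepsilon_j\ge0$. For $2^j>m$ the density $(1-\cos2^jx)/2\pi$ is feasible with $\eta=0$, so the error is at least $\varepsilon_j/2$. Thus no rate holds under the assumptions of [1] alone. The choice $\varepsilon_j=j^{-2}2^{-j}$ shows that for $\mathcal C^1$ data the exponent in $1/m$ cannot be increased.

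## V. Example — Constrained Switching Problem

Let $n=1$, $B=[-1,1]$, $A=\{0,1\}$, and let $Q$ be uniform. Take $c(x,a)=1-a\cos x$, $d(x,a)=a$ and $0<\ell<1/2$.

It is optimal to use $a=1$ exactly on $|x|\le\pi\ell$, so $J^\star=1-\sin(\pi\ell)/\pi$. The optimal dual pairs are $\gamma=\cos(\pi\ell)$ and $h=\min\{0,\gamma-\cos x\}+\text{const}$. The derivative $h'$ has two jumps of size $\sin(\pi\ell)$, and $p_\mu=1/2\pi$. Formula (3) gives
$$\lim_{m\to\infty}m^2(J^\star-J_m)=\frac\pi6\sin(\pi\ell).$$

The constant can also be seen on the primal side. Let $N=m+1$ and suppose that $N\ell$ is an integer. Put equal masses on $N$ equispaced states, placed so that $N\ell$ consecutive ones are symmetric about $0$, and use $a=1$ on those. This measure is feasible with $\eta=0$, and its cost is
$$1-\frac{\sin(\pi\ell)}{N\sin(\pi/N)}=J^\star-\frac{\pi\sin(\pi\ell)}{6N^2}+O(N^{-4}).$$
The relaxation gains by moving mass half a grid spacing away from each switching point.

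## VI. Conclusions

For smooth constrained average cost MCPs on a torus or a cube, under reachability and Slater's condition, the semi-infinite relaxation has error $O(k^{-2/n})$. On the torus this order is optimal among all choices of test functions. For finite action sets, and for analytic data with a box of actions, the coefficient of $m^{-2}$ is an explicit surface integral.

For general compact action sets, the two bounds in assertion 2) of Theorem 4 may differ by the Cantor part of the Hessian, and we have not determined its contribution. Unbounded state spaces and kernels without a density are not covered.

## Appendix I
## Proof of Theorem 4

We need three lemmas. In the last two, $m$ may run along any sequence tending to infinity.

Fix an even Schwartz probability density $\kappa_0$ on $\mathbb R$ with spectrum in $[-1,1]$ and with its maximum at $0$. A multiple of $\hat\chi^2$ will do, for an even smooth bump $\chi\ge0$ supported in $[-\frac12,\frac12]$. Put $\phi_\varepsilon(s):=\kappa_0(\varepsilon s)/\kappa_0(0)$. Then $0\le\phi_\varepsilon\le1$, and $\phi_\varepsilon$ has spectrum in $[-\varepsilon,\varepsilon]$.

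*Lemma 10:* For every $\varepsilon>0$ there are an even Schwartz function $\kappa$ with spectrum in a compact subset of $(-1,1)$, and a continuous rapidly decreasing $\Gamma\ge0$, such that
$$\Gamma''=\kappa-\delta_0,\qquad\int\kappa=1,\qquad\frac12\int t^2\kappa(t)\,\mathrm dt=\int\Gamma\le\frac{\pi^2}6+\varepsilon.$$

The proof is in Appendix II. The kernel $\kappa$ is not required to be nonnegative.

*Lemma 11:* Let $\sigma_m\in\mathcal P(X)$, and let $p_m$ be continuous densities converging uniformly to $p$. Suppose that $\langle p_m-\sigma_m,u\rangle=0$ for all $u\in V_m$. Then every semiconcave $h$ satisfies
$$\limsup_m m^2\langle p_m-\sigma_m,h\rangle\le\mathcal S(h,p).$$

*Proof:* *Step 1: a kernel for each direction.* Given a unit vector $v$, define
$$K(tv+y'):=\|v\|_B^{-1}\,\kappa(t/\|v\|_B)\,K'(y'),\qquad y'\in v^\perp.$$
Here $K'$ is an even Schwartz probability density on $v^\perp$, omitted if $n=1$. We take its spectrum so small that $K$ has spectrum in $B$. The matrix $S:=\frac12\int yy^\top K(y)\,\mathrm dy$ satisfies
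$$v^\top Sv\le(\pi^2/6+\varepsilon)\|v\|_B^2.\tag{6}$$

Let $g$ be $\Lambda'$-semiconcave with $\Lambda'\ge0$. By Jensen's inequality, convolution with the rescaled $K'$ increases $g$ by at most $\frac{\Lambda'}{2m^2}\int|y'|^2K'$. It also preserves $\Lambda'$-semiconcavity. Since $\kappa*f-f=\Gamma*f''$ and $\Gamma\ge0$, the subsequent convolution in direction $v$ adds at most $\Lambda'm^{-2}v^\top Sv$. Therefore
$$F_m:=m^2(g-K_{(m)}*g)+\Lambda'\operatorname{tr}S\ \ge0 .$$
Since $F_m-m^2g\in V_m$, we have $m^2\langle p_m-\sigma_m,g\rangle=\langle p_m,F_m\rangle-\langle\sigma_m,F_m\rangle$.

*Step 2: only the singular part contributes.* Put $F:=\operatorname{tr}(SM_g)+\Lambda'\operatorname{tr}S$. Taylor expansion of a smooth test function shows that $m^2(g-K_{(m)}*g)\to-\operatorname{tr}(SD^2g)$ as distributions. The measures $F_m\mathrm dx$ are nonnegative and have constant mass, so they converge weakly. Hence
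$$\langle p_m,F_m\rangle\to\int pF\,\mathrm dx+\int p\,\nu_g^\top S\nu_g\,\mathrm d\omega_g.\tag{7}$$

At a point $x$ as in (F2), the Taylor remainder of $g$ is $o(|y|^2)$ near $y=0$ and $O(|y|^2)$ on all of $\mathbb R^n$. By dominated convergence, $F_m(x+z/m)\to F(x)$ uniformly for $z$ in bounded sets.

Let $\Phi$ be a Schwartz probability density on $\mathbb R^n$ with spectrum in $B$. Then $\Phi_{(m)}*\sigma_m=\Phi_{(m)}*p_m\to p$. The function $|y|^2\Phi(y)$ is also nonnegative with spectrum in $B$, so for every $\rho>0$,
$$\int_{|x-y|>\rho/m}\Phi_{(m)}(x-y)\,\sigma_m(\mathrm dy)\le\rho^{-2}\|p_m\|_\infty\int|y|^2\Phi .$$
Since $F_m\ge0$, these facts give $\liminf_m\Phi_{(m)}*(F_m\sigma_m)(x)\ge p(x)F(x)$ for almost every $x$. Integrating over $X$ and using Fatou's lemma, we obtain $\liminf_m\langle\sigma_m,F_m\rangle\ge\int pF$. Together with (7),
$$\limsup_mm^2\langle p_m-\sigma_m,g\rangle\le\int p\,\nu_g^\top S\nu_g\,\mathrm d\omega_g.\tag{8}$$

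*Step 3: localization.* Fix $\delta>0$. By (6) and compactness of the sphere, there are finitely many kernels as above whose matrices $S_i$ satisfy
$$\min_iv^\top S_iv\le\frac{\pi^2}6\|v\|_B^2+\delta\quad\text{for all unit }v.$$
Partition $X$ into Borel sets $Y_i$ such that $i$ attains this minimum for $v=\nu_h(x)$, $x\in Y_i$.

Let $(\chi_i)$ be a smooth nonnegative partition of unity. Since $h$ is Lipschitz, $D^2(\chi_ih)-\chi_iD^2h$ is a bounded function. Hence $\chi_ih$ is semiconcave, and the singular part of $-D^2(\chi_ih)$ is $\chi_i\nu_h\nu_h^\top\omega_h$. Apply (8) to $\chi_ih$ with the $i$th kernel and sum:
$$\limsup_mm^2\langle p_m-\sigma_m,h\rangle\le\sum_i\int p\,\chi_i\,\nu_h^\top S_i\nu_h\,\mathrm d\omega_h .$$
By regularity of $\omega_h$, the $\chi_i$ can be chosen arbitrarily close to $\mathbf 1_{Y_i}$ in $L^1(\omega_h)$. The left side is therefore at most $\mathcal S(h,p)+\delta\int p\,\mathrm d\omega_h$. Let $\delta\to0$. ∎

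*Lemma 12:* Let $G_m$ and $G$ be continuous on $\mathbb K$ together with two $x$-derivatives, with $G_m\to G$ and $\nabla_xG_m\to\nabla_xG$ uniformly. Put $h:=\min_aG(\cdot,a)$ and $A^\star(x):=\arg\min_aG(x,a)$. Let $u_m\in V_m$ satisfy $u_m\le G_m$ on $\mathbb K$ and $\|u_m\|_\infty=O(m^b)$, and set
$$E_m(x):=m^2\Big(\min_{a\in A^\star(x)}G_m(x,a)-u_m(x)\Big)\ge0.$$
Then $\liminf_m\int pE_m\,\mathrm dx\ge\mathcal S^{\rm j}(h,p)$ for every continuous $p\ge0$.

*Proof:* The graph of $A^\star$ is closed, so $E_m$ is lower semicontinuous and hence measurable.

*Step 1: a quadrature functional.* Let $\Omega:=1+2\varepsilon$ and $s_j:=(2j+1)\pi/\Omega$. For Borel $f$ of polynomial growth, define
$$\mathcal T_\varepsilon(f):=\int f\phi_\varepsilon\,\mathrm ds-\frac{2\pi}{\Omega}\sum_{j\in\mathbb Z}f(s_j)\phi_\varepsilon(s_j).$$
This is integration against a signed measure with rapidly decreasing tails, and $\mathcal T_\varepsilon(f)\le\int f$ whenever $f\ge0$.

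Suppose that $f$ is affine, or a trigonometric sum with frequencies in $[-1,1]$, or $f(s)=-|s|/2$. Poisson summation gives
$$\mathcal T_\varepsilon(f)=-\sum_{j\ne0}(-1)^j\,\widehat{f\phi_\varepsilon}(j\Omega).$$
In the first two cases every term vanishes. In the third, $\hat f(\tau)=\tau^{-2}$ away from $0$, so $\widehat{f\phi_\varepsilon}(j\Omega)=\frac1{2\pi}\int_{-1}^1\hat\phi_1(\xi)(j\Omega-\varepsilon\xi)^{-2}\mathrm d\xi$. Hence
$$c_\varepsilon:=\mathcal T_\varepsilon(-|s|/2)\longrightarrow-\sum_{j\neq0}\frac{(-1)^j}{j^2}=\frac{\pi^2}6\qquad(\varepsilon\to0).$$

*Step 2: one kink on one line.* Fix a nonzero $e\in B^\circ$ and restrict all functions to a line $t\mapsto x+te$. On it, $u_m$ has frequencies in $[-m,m]$. Suppose that $\alpha_-:=h'(0-)>\alpha_+:=h'(0+)$. We claim that for every $\rho>0$,
$$\liminf_m\int_{-\rho}^{\rho}E_m\,\mathrm dt\ge\frac{\pi^2}6(\alpha_--\alpha_+).\tag{9}$$

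Fix $0<\delta<(\alpha_--\alpha_+)/4$. Since $E_m\ge0$, we may shrink $\rho$. Define
$$A_\pm:=\bigcup_{0<\pm t<\rho}A^\star(t),\qquad g_m^\pm:=\inf_{a\in A_\pm}G_m(\cdot,a),\qquad\tilde g_m:=\min\{g_m^-,g_m^+\}.$$
Then $0\le m^2(\tilde g_m-u_m)\le E_m$ for $0<|t|<\rho$, and the first inequality holds at $t=0$ too.

If $a\in A^\star(t)$, then $G(\cdot,a)$ touches $h$ from above at $t$, so $\partial_tG(t,a)\in[h'(t+),h'(t-)]$. By semiconcavity, both endpoints tend to $\alpha_\pm$ as $t\to0\pm$. The derivative $\partial_tG$ is uniformly continuous and is the uniform limit of $\partial_tG_m$. So, for small $\rho$ and all large $m$,
$$|\partial_tG_m(t,a)-\alpha_\pm|\le\delta\qquad(|t|\le\rho,\ a\in A_\pm).$$
Consequently all difference quotients of $g_m^\pm$ on $[-\rho,\rho]$ lie within $\delta$ of $\alpha_\pm$.

Moreover $g_m^\pm(0)\to\inf_{a\in A_\pm}G(0,a)=h(0)$. The equality follows by taking $a\in A^\star(t)$ with $t\to0\pm$. Thus $g_m^-$ and $g_m^+$ cross exactly once in $[-\rho,\rho]$, at a point $t_m\to0$. For large $m$,
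$$\big|\tilde g_m(t_m+t)-\tilde g_m(t_m)-\min\{\alpha_-t,\alpha_+t\}\big|\le\delta|t|\qquad(|t|\le\rho/2).$$

Let $f_m(s):=m(\tilde g_m-u_m)(t_m+s/m)$ for $|s|\le m\rho/2$, and $f_m:=0$ elsewhere. On that interval, $f_m$ differs by at most $\delta|s|$ from
$$\tfrac12(\alpha_-+\alpha_+)s-\tfrac12(\alpha_--\alpha_+)|s|-m\big(u_m(t_m+s/m)-\tilde g_m(t_m)\big).$$
By Step 1, $\mathcal T_\varepsilon$ maps this last function to $c_\varepsilon(\alpha_--\alpha_+)$. The function is $O(|s|+m^{b+1})$, so the contribution of $|s|>m\rho/2$ tends to zero. Since $\int_{-\rho}^\rho E_m\ge\int f_m\ge\mathcal T_\varepsilon(f_m)$, we obtain
$$\liminf_m\int_{-\rho}^\rho E_m\,\mathrm dt\ge c_\varepsilon(\alpha_--\alpha_+)-C_\varepsilon\delta,$$
where $C_\varepsilon$ depends only on $\varepsilon$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (9).

*Step 3: slicing.* We may assume that $\liminf_m\int pE_m$ is finite. Pass to a subsequence that attains it and along which $pE_m\,\mathrm dx$ converges weakly to a measure $\tau$.

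Let $\chi\ge0$ be continuous and supported in a small ball. On each line in direction $e$, apply (9) on small disjoint intervals around finitely many kinks, and then take the supremum over such finite sets. Fubini's theorem, Fatou's lemma and (F3) give
$$\int\chi\,\mathrm d\tau\ge\frac{\pi^2}6\int\chi\,p\,(e\cdot\nu_h)^2\,\mathrm d\omega_h^{\rm j}.$$
Hence the Radon–Nikodym density of $\tau$ with respect to $\omega_h^{\rm j}$ is at least $\frac{\pi^2}6p\,(e\cdot\nu_h)^2$ almost everywhere. Taking the supremum over a countable dense set of $e\in B^\circ$ gives $\tau(X)\ge\mathcal S^{\rm j}(h,p)$. ∎

*Proof of Theorem 4:* Lemma 5 shows that the penalty is exact and that $\mathcal D\neq\emptyset$. Let $\mu_m$ be as in Lemma 5(b), and put $\sigma_m:=\mu_m^X$ and $p_m:=p_{\mu_m}$. Then $p_m-\sigma_m$ annihilates $V_m$. For $(\gamma,h)\in\mathcal D$, integrating $h\le G^{\gamma,h}$ against $\mu_m$ gives
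$$J^\star-J_m\le\langle p_m-\sigma_m,h\rangle.\tag{10}$$

*Assertion 1).* By Lemma 5(c) we may take $h$ to be $\Lambda$-semiconcave. Let $f$ be the $L^2$-normalized first Dirichlet eigenfunction of $\frac12B$, extended by zero, and put $K:=(2\pi)^{-n}|\hat f|^2$. Then $K$ is an even probability density with spectrum in $B$, and $\int|y|^2K=\int|\nabla f|^2=4\beta_B$. By Jensen's inequality,
$$E:=h-K_{(m)}*h+2\beta_B\Lambda m^{-2}\ge0 .$$
Since $E-h\in V_m$, (10) yields
$$J^\star-J_m\le\langle p_m-\sigma_m,E\rangle\le\|p_m\|_\infty\int_XE\,\mathrm dx\le2\beta_B\,\bar q\,\Lambda\,m^{-2}.$$

*Assertion 2).* Choose a subsequence that attains the upper limit and along which $\mu_m\to\mu\in\mathcal M$. Then $p_m\to p_\mu$ uniformly. By (10) and Lemma 11, the upper limit is at most $\mathcal S(h,p_\mu)$ for every $(\gamma,h)\in\mathcal D$.

Next choose a subsequence that attains the lower limit and along which Lemma 5(c) applies, with resulting pair $(\gamma,h)$. Every $\mu\in\mathcal M$ is concentrated on the graph of $A^\star$ and has state density $p_\mu$. So (5) gives
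$$m^2(J^\star-J_m)\ge\int p_\mu E_m\,\mathrm dx .$$
By Lemma 5(a) and Lemma 12, the lower limit is at least $\max_{\mu\in\mathcal M}\mathcal S^{\rm j}(h,p_\mu)$.

*Assertion 3).* We show that $\mathcal S(h,p_\mu)=\mathcal S^{\rm j}(h,p_\mu)$ for all $(\gamma,h)\in\mathcal D$ and $\mu\in\mathcal M$. The bounds in 2) then coincide, and the pair just constructed attains the infimum. By (1) and (F3), it suffices to show that $f''$ has no Cantor part, where $f$ is the restriction of $\min_aG^{\gamma,h}(\cdot,a)$ to an arbitrary line.

If $A$ is finite, then outside a countable set $f'$ agrees at each point with one of finitely many Lipschitz functions. For large $C$, the monotone function $Ct-f'(t+)$ therefore maps null sets to null sets. Hence its derivative has no Cantor part.

In the analytic case, $G^{\gamma,h}$ is analytic in $(x,a)$, so on compact intervals $f$ is globally subanalytic. Such a function of one variable is $\mathcal C^2$ outside a finite set [18], and again there is no Cantor part. ∎

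## Appendix II
## Proof of Lemma 10

We first verify directly what is needed about the extremal majorant of $|t|$, which is known from [11]. Put $a_j:=(2j+1)\pi$ and
$$W(z):=\frac1\pi-\sum_{j\ge0}\frac{2z}{(z+a_j)^2},\qquad F(z):=(1+\cos z)W(z)+\frac z2 .$$
The identity $\sum_{j\in\mathbb Z}(z+a_j)^{-2}=1/(2+2\cos z)$ shows that $F$ is even. It is holomorphic for $\operatorname{Re}z>-\pi$, and hence entire. For $\operatorname{Re}z\ge0$ we have $|z+a_j|\ge a_j$, so by evenness $|F(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$ everywhere. By the Paley–Wiener–Schwartz theorem, $F$ has spectrum in $[-1,1]$.

For $t>0$,
$$W(t)=\frac t\pi\Big(\int_0^\infty\frac{\mathrm ds}{(t+s)^2}-2\pi\sum_{j\ge0}\frac1{(t+a_j)^2}\Big).$$
The bracket is the midpoint-rule error for a convex function. It is nonnegative, and it is $O(t^{-3})$ as $t\to\infty$. Therefore
$$\Gamma_*(t):=F(t)-|t|/2=(1+\cos t)\,W(|t|)$$
is nonnegative, is $O(t^{-2})$, and vanishes at the odd multiples of $\pi$. Also $\hat\Gamma_*(\tau)=\tau^{-2}$ for $|\tau|\ge1$. Poisson summation over the odd multiples of $\pi$ gives $0=\hat\Gamma_*(0)+\sum_{j\ne0}(-1)^jj^{-2}$, that is, $\int\Gamma_*=\pi^2/6$.

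It remains to improve the decay. Let $\Gamma_0(t):=\int(s-|t|)_+\kappa_0(s)\,\mathrm ds$. This function is nonnegative and rapidly decreasing, and $\Gamma_0''=\kappa_0-\delta_0$. Hence $f:=\Gamma_*-\Gamma_0$ is integrable with spectrum in $[-1,1]$, and all its derivatives are bounded. For $\delta>0$ put
$$\Gamma:=\Gamma_0+\phi_\delta f=(1-\phi_\delta)\Gamma_0+\phi_\delta\Gamma_*\ge0,\qquad\kappa:=\kappa_0+(\phi_\delta f)'' .$$
Then $\Gamma$ is rapidly decreasing and $\Gamma''=\kappa-\delta_0$. The function $\kappa$ is even and Schwartz, with spectrum in $[-1-\delta,1+\delta]$. By dominated convergence, $\int\Gamma\to\pi^2/6$ as $\delta\to0$.

Finally, with $\Omega=1+2\delta$, replace $\Gamma(t)$ by $\Omega\,\Gamma(t/\Omega)$ and $\kappa(t)$ by $\Omega^{-1}\kappa(t/\Omega)$, and take $\delta$ small. The two moment identities follow by integration by parts. ∎
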